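\documentclass[reprint,aps,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\id}{\mathds{1}}
\newcommand{\Niid}{N_{\mathrm{iid}}}
\newcommand{\Nhd}{N_{\mathrm{hd}}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{Beyond the shadow norm: the cost of non-i.i.d.\ quantum sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expectation values averaged along the run of a history-dependent quantum source can be estimated at a cost set by the shadow norm. That cost can be exponentially larger than the cost of the best protocol for independent, identical copies. We show that any single-copy protocol, including a biased or adaptive one, can be carried over to history-dependent sources. If $N_0$ identical copies suffice to estimate each of $K$ observables to precision $\epsilon$ with probability $2/3$, then $\mathcal O(N_0\log(K/\delta)/\eta)$ rounds estimate all $K$ trajectory averages to precision $(1+\eta)\epsilon$ with confidence $1-\delta$. The error bars hold at all times, and the observables may depend on earlier outcomes. We also determine the worst-case overhead of history dependence. For a task with optimal i.i.d.\ cost $\Niid$ in dimension $d$, it is at most of order $\min\{\log K,\Niid\log d\}$, allowing a constant loss in precision. Explicit families attain this overhead up to polylogarithmic factors. In particular, history dependence can essentially square the sample complexity, even when every single-copy measurement is available.
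\end{abstract}
\maketitle

\section{Introduction}

An experiment that characterizes a quantum device usually needs many expectation values and can afford few measurements. Classical shadows meet this need by measuring one copy at a time, at a cost governed by the shadow norm of the observables~\cite{huang2020}. Their original analysis treats the rounds as independent and identically distributed (i.i.d.).

Drift, memory, and feedback break this assumption. Zambrano~\cite{zambrano2026} considered sources whose state $\rho_t$ in round $t$ is an arbitrary function of the past, and took as targets the trajectory averages
\begin{align}
 \bar o_N^{(j)}=\frac1N\sum_{t=1}^N\tr(\rho_tO_t^{(j)}),
 \qquad j=1,\ldots,K.
 \label{eq:target}
\end{align}
The main theorem of that work gives precision $\epsilon$ with confidence $1-\delta$ after
\begin{align}
 N\geq\frac{2s^2}{\epsilon^2}\log\frac{2K}{\delta}
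 \label{eq:shadow}
\end{align}
rounds, where $s^2$ bounds the second moments of unbiased single-shot estimators. To cover every source, $s$ must be at least the shadow norm. To our knowledge, this is the best general guarantee available for Eq.~\eqref{eq:target}.

The shadow norm describes only one kind of protocol. For identical copies, one can do exponentially better by accepting a small bias~\cite{psw2017} or by adapting the measurement~\cite{goldar2026}. Adaptation, however, appears to depend on stationarity. A protocol that uses its first copies to decide what to measure is defeated by a source that changes afterward. Two questions follow: \emph{can the best i.i.d.\ protocol be transferred to history-dependent sources, and how much does history dependence cost in the worst case?}

Our main result, Theorem~\ref{thm:transfer}, is such a transfer. It replaces $s^2/\epsilon^2$ in Eq.~\eqref{eq:shadow} by the cost $N_0$ of an arbitrary single-copy i.i.d.\ protocol. The resulting guarantee is never worse than the shadow-norm guarantee by more than a constant factor, and it can be exponentially better. It uses the same measurement resources as the i.i.d.\ protocol and yields error bars that hold at every sample size.

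We then compare the optimal costs $\Niid$ and $\Nhd$ for i.i.d.\ and history-dependent sources. Allowing a constant loss in precision, Theorem~\ref{thm:upper} gives
\begin{align}
 \Nhd\lesssim\Niid\min\{\log K,\ \Niid\log d\}.
 \label{eq:price}
\end{align}
Theorem~\ref{thm:lower} shows that both entries of the minimum are attained up to polylogarithmic factors. One family of observables on $\mathcal O(\log m)$ qubits needs only $\mathcal O(m\log m)$ identical copies, but $\Omega(m^2)$ rounds from a history-dependent source. The agreement between the two settings found in Ref.~\cite{zambrano2026} is therefore a property of the shadow-norm bound. The optimal costs can differ.

Several earlier results are close to ours. Martingale arguments give non-i.i.d.\ guarantees for specific estimators in tomography and certification~\cite{zambrano2026tomo,navarro2026}. Fawzi et al.~\cite{fawzi2024} transfer general learning algorithms to correlated inputs, with a held-out system as the target. Their cost is roughly quadratic in the i.i.d.\ cost for nonadaptive single-copy algorithms, and polynomial in $d$ otherwise. Chen, Gong, and Zhou~\cite{chen2026} characterize adaptive shadow tomography for i.i.d.\ sources at high precision. In classical decision theory, adversarial and stochastic problems over convex model classes are governed by the same complexity measure~\cite{foster2022,chen2025}. Those results concern regret or a target fixed by a constraint on the adversary, and they scale with the logarithm of the number of decisions or constraints.

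Our proofs borrow from this literature. The single-shot estimators come from the convex program of Juditsky and Nemirovski~\cite{juditsky2009}, which was applied to quantum measurements in Ref.~\cite{seshadri2024}. We combine them by defensive forecasting~\cite{vovk2005}, with a per-round optimization similar in spirit to Refs.~\cite{lattimore2020,foster2022}. The lower bounds build on the known gap between i.i.d.\ and sequential uniform convergence~\cite{littlestone1988,rakhlin2015}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:transfer} states the transfer theorem and describes the protocol, and Sec.~\ref{sec:price} bounds the cost of history dependence from both sides. Section~\ref{sec:examples} gives two exponential improvements over Eq.~\eqref{eq:shadow}, and Sec.~\ref{sec:discussion} discusses limitations. The appendices contain the proofs.

\section{Measurement and source framework}
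\label{sec:model}

\subsection{Protocols and history dependence}

Each round produces a system of dimension $d\geq2$. The available measurements form a set $\mathcal M$ of positive operator-valued measures (POVMs) with finitely many outcomes. We assume that $\mathcal M$ is closed under finite random mixtures, with the random choice included in the outcome label. It may consist of all POVMs, of all local ones, or of mixtures of copies of one fixed POVM, as in Ref.~\cite{zambrano2026}.

In round $t$, a \emph{protocol} uses the record $k_1,\ldots,k_{t-1}$ to choose a POVM $\{E_{t,k}\}_k\in\mathcal M$, and obtains the outcome $k_t$. Its outputs are functions of the record. The observables $O_t^{(1)},\ldots,O_t^{(K)}$ may also be chosen from the earlier record.

A \emph{source} is a filtration $\{\mathcal F_t\}$ to which the record is adapted, together with $\mathcal F_{t-1}$-measurable states $\rho_t$ such that
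\begin{align}
 \mathbb P(k_t=k\mid\mathcal F_{t-1})=\tr(\rho_tE_{t,k}).
 \label{eq:born}
\end{align}
This is the source model of Ref.~\cite{zambrano2026}. The source may know the protocol, see the past record, and keep hidden variables. It cannot foresee the random setting of the current round. We write $\mathbb P_\rho$ for the law of the record under the i.i.d.\ source $\rho_t=\rho$.

\subsection{Reference protocols for identical copies}

Fix a compact convex set $\mathcal S$ of states on which we want narrow error bars. By default, $\mathcal S$ contains all states. An \emph{$(N_0,\epsilon)$ reference protocol} for $O^{(1)},\ldots,O^{(K)}$ runs for $N_0$ rounds and returns intervals $I_1,\ldots,I_K$. For each $j$ separately, we require
\begin{align}
 \mathbb P_\rho\bigl(\tr(\rho O^{(j)})\notin I_j\bigr)&\leq\alpha
 &&\text{for every state }\rho,\notag\\
 \mathbb P_\sigma\bigl(|I_j|>2\epsilon\bigr)&\leq\beta
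 &&\text{for every }\sigma\in\mathcal S,
 \label{eq:reference}
\end{align}
for some $\alpha,\beta\geq0$ with $2\alpha+\beta\leq2/3$.

Point estimates that are each $\epsilon$-accurate with probability $2/3$ qualify, with $\alpha=1/3$ and $\beta=0$. For example, Chebyshev's inequality shows that unbiased shadow estimators with variance at most $s^2$ in every state give
\begin{align}
 N_0=\lceil3s^2/\epsilon^2\rceil.
 \label{eq:chebyshev}
\end{align}
In general, a reference protocol may be biased, nonlinear, and adaptive. Nothing is assumed about its behavior on non-i.i.d.\ sources.

\section{Transferring i.i.d.\ guarantees to history-dependent sources}
\label{sec:transfer}

\subsection{Estimating trajectory averages}

\begin{theorem}
\label{thm:transfer}
Suppose that every family $O_t^{(1)},\ldots,O_t^{(K)}$ that may be selected has an $(N_0,\epsilon)$ reference protocol, and let $\delta\in(0,1)$. There is a protocol with measurements in $\mathcal M$ that returns estimates $\bar X_N^{(j)}$ and radii $r_N^{(j)}$ after every round $N$, such that the following holds for every source.

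(a) With probability at least $1-\delta$,
\begin{align}
 |\bar X_N^{(j)}-\bar o_N^{(j)}|\leq r_N^{(j)}
\end{align}
for all $j$ and all $N\geq1$.

(b) With probability at least $1-\delta$,
\begin{align}
 r_N^{(j)}\leq\epsilon\left(1+\frac{150\,N_0}{N}\log\frac{2K}{\delta}\right)
 \label{eq:width}
\end{align}
for all $j$ and all $N$ with $\rho_1,\ldots,\rho_N\in\mathcal S$.
\end{theorem}

Appendix~\ref{app:transfer} contains the proof. Inserting Eq.~\eqref{eq:chebyshev} recovers the scaling of Eq.~\eqref{eq:shadow}. Inserting the best reference protocol gives a cost that is optimal in its dependence on $N_0$, because i.i.d.\ sources are among those covered. For an i.i.d.\ source, the factor $\log(K/\delta)$ is the familiar cost of repeating the reference protocol and taking medians. That argument fails for a changing source, since no batch need satisfy Eq.~\eqref{eq:reference}.

\subsection{Penalized estimators and forecasts}

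Fix $\lambda>0$. Given a POVM $\{E_k\}$, we call real numbers $(x_k,u_k)$ a \emph{penalized estimator} of $O$ if
\begin{align}
 \sum_k\tr(\rho E_k)\,e^{\pm\lambda[x_k-\tr(\rho O)]-u_k}\leq1
 \label{eq:penalized}
\end{align}
for both signs and every state $\rho$. Inequalities of this form underlie confidence sequences~\cite{howard2021} and estimation factors~\cite{zhang2018}. If $X_t^{(j)}$ and $U_t^{(j)}$ are the values of $x$ and $u$ observed in round $t$, we report
\begin{align}
 \bar X_N^{(j)}&=\frac1N\sum_{t=1}^NX_t^{(j)},\notag\\
 r_N^{(j)}&=\frac1{\lambda N}\Bigl[\sum_{t=1}^NU_t^{(j)}+\log\frac{2K}{\delta}\Bigr].
 \label{eq:output}
\end{align}
Part (a) holds for any predictable choice of penalized estimators. For instance, the soft-truncated shadow estimator of Refs.~\cite{catoni2012,zambrano2026} satisfies Eq.~\eqref{eq:penalized} with $u_k=\lambda^2s^2/2$. Optimizing $\lambda$ in Eq.~\eqref{eq:output} then gives Eq.~\eqref{eq:shadow} with its exact constant.

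The difficulty is to keep the penalties small for a general reference protocol. We do this in two steps. First, given a guess $\sigma$ of the state, we simulate the reference protocol on $\sigma$ up to a random round and apply its next measurement to the real system. This single measurement admits penalized estimators whose penalty is small on $\sigma$. The penalty may be very large on other states.

Second, we choose the guess. No guess can be relied on to be close to $\rho_t$. However, the expected exponential penalty is linear in $\rho_t$, and for each value of $\rho_t$ some guess makes it small. The minimax theorem then supplies one distribution over guesses that works for all $\rho_t\in\mathcal S$. Exponential weights over $j$ control the $K$ penalties together.

When $\mathcal M$ is generated by a single POVM, both steps are classical and can be run afterward on stored data.

\subsection{Data-dependent stopping}

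Since part (a) covers all $N$ at once, the run can end as soon as the radii are small.

\begin{corollary}
\label{cor:stop}
Let $\eta>0$, and stop at the first $N$ with $\max_jr_N^{(j)}\leq(1+\eta)\epsilon$. For every source, the probability of stopping with some error above $(1+\eta)\epsilon$ is at most $\delta$. If the source stays in $\mathcal S$, then with probability at least $1-\delta$ the run stops within $\lceil150N_0\log(2K/\delta)/\eta\rceil$ rounds.
\end{corollary}

Unlike the empirical bound of Ref.~\cite{zambrano2026}, this involves no bound on the range of a shadow estimator and no assumption on the quality of a prediction. Requiring $\mathcal S$ to be convex loses nothing. A source that draws $\rho_t$ independently from a set produces the same record as an i.i.d.\ source in its convex hull.

\section{The cost of history dependence}
\label{sec:price}

Fix a compact set $\mathcal O$ of observables, whose size $K$ may be infinite. Let $\Nhd(\epsilon)$ be the least number of rounds for which some protocol estimates all trajectory averages to precision $\epsilon$, with probability at least $0.95$, for every source. Define $\Niid(\epsilon)$ in the same way for i.i.d.\ sources. Both quantities refer to the same set $\mathcal M$, and $\Niid(\epsilon)\leq\Nhd(\epsilon)$.

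\subsection{Upper bounds for every family}

\begin{theorem}
\label{thm:upper}
For all $\mathcal M$, $\mathcal O$, and $\epsilon,\eta>0$,
\begin{align}
 \Nhd((1+\eta)\epsilon)&\leq\left\lceil\frac{150}{\eta}\Niid(\epsilon)\log(80K)\right\rceil,
 \label{eq:upperK}\\
 \Nhd(6\epsilon)&\leq1300\,\Niid(\epsilon)^2\log d.
 \label{eq:upperd}
\end{align}
\end{theorem}

The first bound follows directly from Theorem~\ref{thm:transfer}. For the second, note that $\Niid$ copies can distinguish only about $d^{\Niid}$ states. It suffices to track one observable for each pair of them, as shown in App.~\ref{app:upper}.

\subsection{Matching lower bounds}

\begin{theorem}
\label{thm:lower}
Let $\mathcal M$ contain all POVMs.

(a) For every $d=2^L$ there are $K=d$ commuting projectors such that, for all $\epsilon\leq1/20$,
\begin{align}
 \Niid(\epsilon)\leq\left\lceil\frac{2}{\epsilon^2}\right\rceil,
 \qquad
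 \Nhd(\epsilon)>\frac{\log_2K}{10^4\epsilon^2}.
\end{align}

(b) For every $\epsilon\in(0,1/4]$ there is a constant $C_\epsilon$ with the following property. For every power of two $m\geq C_\epsilon$ and all integers $1\leq b\leq m$ and $w\geq1$, there is a family of observables of unit norm with $\log K\leq2bw\log m$ and $\log d\leq9w\log m$ such that
\begin{align}
 \Niid(\epsilon)\leq C_\epsilon m\log(mw),
 \quad
 \Nhd(1/4)>\frac{mbw}{200}.
\end{align}
\end{theorem}

The proof is in App.~\ref{app:lower}. Part (a) shows that the factor $\log K$ in Theorem~\ref{thm:transfer} cannot be improved by more than a constant. It uses threshold functions, the standard example on which empirical averages fail under martingale dependence~\cite{littlestone1988,rakhlin2015}. Here the bound holds for every estimator.

Part (b) shows that the overhead persists when $\Niid$ is large. For some $c_\epsilon>0$, it gives
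\begin{align}
 \Nhd(1/4)\geq c_\epsilon\frac{\Niid(\epsilon)\log K}{\log^2(mw)},
\end{align}
and, when $b=m$,
\begin{align}
 \Nhd(1/4)\geq c_\epsilon\frac{\Niid(\epsilon)^2\log d}{\log^3(mw)}.
\end{align}
At $\epsilon=1/24$, these match Theorem~\ref{thm:upper} up to factors polylogarithmic in $\Nhd$. The choice $b=m$, $w=1$ gives the quadratic separation announced in the introduction. The i.i.d.\ protocol uses nonadaptive measurements, while the lower bound applies to all adaptive single-copy protocols.

In both parts, the source works in stages. Each stage hides a label and ends before the experimenter can identify it. The states of later stages then reveal the label. Yet the record does not say whether the label was present during its stage or was chosen afterward to fit the noise. These two explanations have different trajectory averages.

\section{Exponential improvements over the shadow norm}
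\label{sec:examples}

We give two families for which Eq.~\eqref{eq:shadow} is exponential for every choice of dual frame. The calculations are in App.~\ref{app:examples}, and we assume $\epsilon\leq1/2$.

\subsection{Product-state fidelities from Pauli shadows}

Consider uniform local Pauli measurements on $n$ qubits. The targets are the fidelities with $K$ products of Pauli eigenstates. Every unbiased reconstruction has
\begin{align}
 s^2\geq(9/8)^n.
 \label{eq:pauli}
\end{align}
In contrast, the biased estimator of Ref.~\cite{psw2017} is a reference protocol with $N_0=\mathcal O(\epsilon^{-4})$. Hence $\mathcal O(\epsilon^{-4}\log(K/\delta))$ rounds of ordinary Pauli shadows suffice for any source, independently of $n$. That estimator is an average of bounded terms, so this case could also be handled with Azuma's inequality. The next example needs the forecasting step.

\subsection{Observables that require adaptation}

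Attach to each nonidentity $n$-qubit Pauli operator $P_a$ a quantum fingerprint $|\psi_a\rangle$~\cite{buhrman2001} on $\mathcal O(\log(n/\epsilon))$ further qubits, and set
\begin{align}
 O_a=\proj{\psi_a}\otimes P_a.
 \label{eq:marked}
\end{align}
A marker that indicates what to measure was used in Ref.~\cite{goldar2026} to separate adaptive from nonadaptive i.i.d.\ learning. For the family~\eqref{eq:marked}, \emph{every} POVM and every unbiased reconstruction satisfy
\begin{align}
 s^2\geq\frac{2^n}{2(16n/\epsilon)^4}.
 \label{eq:markednorm}
\end{align}
The empirical bound of Ref.~\cite{zambrano2026} does not avoid this cost. Its radius is at least of order $B/N$, where $B$ bounds the residuals, and $2B+1\geq s$.

With identical copies, one can first find the few fingerprints that carry appreciable weight and then measure the corresponding $O_a$. This gives $N_0=\mathcal O(n\epsilon^{-2}+\epsilon^{-3})$. By Theorem~\ref{thm:transfer}, $\mathcal O(n^2)$ rounds suffice at fixed precision and confidence, even if the source changes the fingerprint in response to every outcome.

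\section{Discussion and conclusions}
\label{sec:discussion}

Trajectory averages can be estimated at the cost of the best single-copy i.i.d.\ protocol, multiplied by a logarithm of the number of observables. Any improvement in single-copy estimation from identical copies therefore carries over to drifting or adversarial sources. The worst-case overhead is given by Eq.~\eqref{eq:price}, up to the polylogarithmic gap in Theorem~\ref{thm:lower}(b).

These are statements about the number of rounds. The convex programs in the construction can have exponential size, and we do not claim an efficient implementation. The constants are not optimized. When the shadow norm already describes the problem well, Eq.~\eqref{eq:shadow} has the better constant. Theorem~\ref{thm:transfer} does not cover reference protocols that measure several copies coherently, and for a fixed reference protocol the bound~\eqref{eq:width} tends to $\epsilon$ rather than to zero.

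Our lower bounds use sources that react to measurement outcomes. We leave open the cost of drift that ignores the outcomes, and whether the factor $6$ in Eq.~\eqref{eq:upperd} can be brought arbitrarily close to one.

\begin{thebibliography}{99}
\bibitem{huang2020} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{zambrano2026} L. Zambrano, Classical shadows for non-i.i.d.\ quantum sources, arXiv:2603.05137.
\bibitem{psw2017} Y. Polyanskiy, A. T. Suresh, and Y. Wu, Sample complexity of population recovery, in \emph{Proc. COLT} (2017), arXiv:1702.05574.
\bibitem{goldar2026} A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong, and M. B. Wakin, Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements, arXiv:2610.38922.
\bibitem{zambrano2026tomo} L. Zambrano, Quantum tomography for non-iid sources, arXiv:2602.22057.
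\bibitem{navarro2026} M. Navarro and L. Zambrano, Certifying quantum states without independence assumptions, arXiv:2606.31913.
\bibitem{fawzi2024} O. Fawzi, R. Kueng, D. Markham, and A. Oufkir, Learning properties of quantum states without the IID assumption, Nat. Commun. \textbf{15}, 9677 (2024).
\bibitem{chen2026} S. Chen, W. Gong, and S. Zhou, Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach, arXiv:2602.04952.
\bibitem{foster2022} D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, On the complexity of adversarial decision making, arXiv:2206.13063.
\bibitem{chen2025} F. Chen and A. Rakhlin, Decision making in changing environments: Robustness, query-based learning, and differential privacy, arXiv:2501.14928.
\bibitem{juditsky2009} A. Juditsky and A. Nemirovski, Nonparametric estimation by convex programming, Ann. Statist. \textbf{37}, 2278 (2009).
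\bibitem{seshadri2024} A. Seshadri et al., Theory of versatile fidelity estimation with confidence, Phys. Rev. A \textbf{110}, 012431 (2024).
\bibitem{vovk2005} V. Vovk, A. Takemura, and G. Shafer, Defensive forecasting, in \emph{Proc. AISTATS} (2005).
\bibitem{lattimore2020} T. Lattimore and C. Szepesv\'ari, Exploration by optimisation in partial monitoring, in \emph{Proc. COLT} (2020).
\bibitem{littlestone1988} N. Littlestone, Learning quickly when irrelevant attributes abound, Mach. Learn. \textbf{2}, 285 (1988).
\bibitem{rakhlin2015} A. Rakhlin, K. Sridharan, and A. Tewari, Sequential complexities and uniform martingale laws of large numbers, Probab. Theory Relat. Fields \textbf{161}, 111 (2015).
\bibitem{howard2021} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, Ann. Statist. \textbf{49}, 1055 (2021).
\bibitem{zhang2018} Y. Zhang, E. Knill, and P. Bierhorst, Certifying quantum randomness by probability estimation, Phys. Rev. A \textbf{98}, 040304(R) (2018).
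\bibitem{catoni2012} O. Catoni, Challenging the empirical mean and empirical variance: A deviation study, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{48}, 1148 (2012).
\bibitem{buhrman2001} H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, Quantum fingerprinting, Phys. Rev. Lett. \textbf{87}, 167902 (2001).
\bibitem{jayram2009} T. S. Jayram, Hellinger strikes back: A note on the multi-party information complexity of AND, in \emph{Proc. APPROX-RANDOM} (2009).
\bibitem{donoho1991} D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, Ann. Statist. \textbf{19}, 633 (1991).
\bibitem{yatracos1985} Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. \textbf{13}, 768 (1985).
\bibitem{massart1990} P. Massart, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, Ann. Probab. \textbf{18}, 1269 (1990).
\bibitem{fuchs1999} C. A. Fuchs and J. van de Graaf, Cryptographic distinguishability measures for quantum-mechanical states, IEEE Trans. Inf. Theory \textbf{45}, 1216 (1999).
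\bibitem{cchl2021} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, in \emph{Proc. FOCS} (2021).
\bibitem{blumer1989} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, J. ACM \textbf{36}, 929 (1989).
\end{thebibliography}

\appendix

\section{Notation and preliminaries}
\label{app:prelim}

We omit effects equal to zero, and write $\TV$ for the total variation distance. For a compact set $\mathcal O$ of observables, let $\lVert A\rVert_{\mathcal O}=\max_{O\in\mathcal O}|\tr(AO)|$. The time-averaged state is $\bar\rho_N=\frac1N\sum_{t\leq N}\rho_t$. We use three standard facts.

\emph{Ville's inequality.} A nonnegative supermartingale starting at one ever reaches $1/\delta$ with probability at most $\delta$~\cite{howard2021}.

\emph{Clifford shadows.} The global Clifford estimator of an observable $A$ on qubits is unbiased and has variance at most $3\tr(A^2)$, hence second moment at most $4\tr(A^2)$. For $K'$ unbiased estimators with variance at most $V$, median of means gives simultaneous precision $\xi$, with any fixed confidence, from $\mathcal O(V\xi^{-2}\log(2K'))$ copies~\cite{huang2020}.

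\emph{Nearly orthogonal vectors.} If $J$ unit vectors have pairwise overlaps of modulus at most $\theta$, the sum of their projectors has norm at most $1+J\theta$. This follows from Gershgorin's theorem applied to their Gram matrix.

We also need a form of the subadditivity of the squared Hellinger distance~\cite{jayram2009}. We include a short proof with the constant used below.

\begin{lemma}
\label{lem:chain}
Consider an $M$-round protocol, a full-rank state $\sigma$, and any state $\rho$. Define the following function of $k_1,\ldots,k_{i-1}$:
\begin{align}
 H_i=\sum_k\Bigl(\sqrt{\tr(\rho E_{i,k})}-\sqrt{\tr(\sigma E_{i,k})}\Bigr)^2.
\end{align}
Then $\TV(\mathbb P_\rho,\mathbb P_\sigma)^2\leq2\sum_{i=1}^M\mathbb E_\sigma[H_i]$.
\end{lemma}

\noindent\textit{Proof.}
Let $R_i=\tr(\rho E_{i,k_i})/\tr(\sigma E_{i,k_i})$ and $\Lambda_i=R_1\cdots R_i$, with $\Lambda_0=1$. Under $\mathbb P_\sigma$ and given the past, $R_i$ has mean one and $(\sqrt{R_i}-1)^2$ has mean $H_i$. For $\Lambda,R\geq0$,
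\begin{align}
 \frac1{1+\Lambda R}={}&\frac1{1+\Lambda}-\frac{\Lambda(R-1)}{(1+\Lambda)^2}\notag\\
 &+\frac{\Lambda^2(R-1)^2}{(1+\Lambda)^2(1+\Lambda R)}.
 \label{eq:identity}
\end{align}
Since $\Lambda(1+\sqrt R)^2\leq(1+\Lambda)(1+\Lambda R)$, the last term is at most $(\sqrt R-1)^2$. Setting $\Lambda=\Lambda_{i-1}$ and $R=R_i$, taking expectations, and summing over $i$ gives
\begin{align}
 \mathbb E_\sigma\Bigl[\frac1{1+\Lambda_M}\Bigr]-\frac12\leq\sum_{i=1}^M\mathbb E_\sigma[H_i].
\end{align}
By Eq.~\eqref{eq:identity} with $\Lambda=1$ and $R=\Lambda_M$, the left side equals $\frac14\mathbb E_\sigma[(\Lambda_M-1)^2/(1+\Lambda_M)]$. By Cauchy--Schwarz, this is at least
\begin{align}
 \frac{(\mathbb E_\sigma|\Lambda_M-1|)^2}{4\,\mathbb E_\sigma[1+\Lambda_M]}
 =\frac12\TV(\mathbb P_\rho,\mathbb P_\sigma)^2.
\end{align}
\hfill$\square$

\section{Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}

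Throughout this appendix,
\begin{align}
 h=\frac1{75N_0},\qquad\lambda=\frac h\epsilon.
\end{align}
We first construct estimators tailored to one state and then combine them.

\subsection{Estimators tailored to a guess}

\begin{lemma}
\label{lem:local}
Suppose $O^{(1)},\ldots,O^{(K)}$ have an $(N_0,\epsilon)$ reference protocol. For every $\sigma\in\mathcal S$ and $\kappa>0$, there are a POVM $\{E_k\}\in\mathcal M$ and penalized estimators $(x_k^{(j)},u_k^{(j)})$ of the $O^{(j)}$ such that, for every $j$,
\begin{align}
 \sum_k\tr(\sigma E_k)\,e^{u_k^{(j)}}<e^{h+\kappa}.
 \label{eq:localcost}
\end{align}
\end{lemma}

\noindent\textit{Proof.}
Choose $0<\theta\leq1/(150N_0)$ with $1-\theta>e^{-\kappa}$, and let $\tilde\sigma=(1-\theta)\sigma+\theta\id/d$. In this proof, $\mathbb P_\rho$ refers to the reference protocol.

\emph{The measurement.}
Draw $i$ uniformly from $\{1,\ldots,N_0\}$ and sample a record $k_1,\ldots,k_{i-1}$ from $\mathbb P_{\tilde\sigma}$. Then apply the POVM that the reference protocol would use next. This is a finite mixture of members of $\mathcal M$, and it does not depend on $j$. Denote its effects by $E_k$, and put
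\begin{align}
 p_k(\rho)&=\tr(\rho E_k),&\tilde p_k&=p_k(\tilde\sigma)>0,\notag\\
 A(\rho)&=\sum_k\sqrt{\tilde p_k\,p_k(\rho)},&D(\rho)&=1-A(\rho).
\end{align}
The function $D$ is convex and nonnegative, and $D(\tilde\sigma)=0$. Since the outcome label includes $i$ and the simulated record, $2D(\rho)=N_0^{-1}\sum_i\mathbb E_{\tilde\sigma}[H_i]$. Lemma~\ref{lem:chain} therefore gives
\begin{align}
 \TV(\mathbb P_\rho,\mathbb P_{\tilde\sigma})^2\leq4N_0D(\rho).
 \label{eq:tvD}
\end{align}

\emph{Separation.}
Fix $j$, and write $O=O^{(j)}$ and $I=I_j$. For two states $\rho_\pm$, let $\Delta=\tr[(\rho_+-\rho_-)O]$. We claim that
\begin{align}
 \frac{\lambda\Delta}{2}-D(\rho_+)-D(\rho_-)\leq h.
 \label{eq:separation}
\end{align}
This is immediate if $\Delta\leq2\epsilon$. Otherwise we use a two-point argument of the type in Ref.~\cite{donoho1991}.

The events $C_\pm=\{\tr(\rho_\pm O)\in I\}$ can both occur only if $|I|>2\epsilon$. Because $\tilde\sigma^{\otimes N_0}\geq(1-\theta)^{N_0}\sigma^{\otimes N_0}$, we have $\TV(\mathbb P_{\tilde\sigma},\mathbb P_\sigma)\leq N_0\theta\leq1/150$. Hence
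\begin{align}
 \mathbb P_{\tilde\sigma}(C_+)+\mathbb P_{\tilde\sigma}(C_-)\leq1+\beta+\frac1{150},
\end{align}
whereas $\mathbb P_{\rho_\pm}(C_\pm)\geq1-\alpha$. The two distances $\TV(\mathbb P_{\rho_\pm},\mathbb P_{\tilde\sigma})$ thus sum to at least $1-2\alpha-\beta-1/150\geq49/150$. By Eq.~\eqref{eq:tvD},
\begin{align}
 D(\rho_+)+D(\rho_-)\geq\frac{(49/150)^2}{8N_0}\geq h.
\end{align}
The same bound applies to the states $\zeta\rho_\pm+(1-\zeta)\tilde\sigma$ whenever $2\epsilon/\Delta<\zeta\leq1$. Convexity then gives $\zeta[D(\rho_+)+D(\rho_-)]\geq h$. Letting $\zeta\downarrow2\epsilon/\Delta$ yields $D(\rho_+)+D(\rho_-)\geq\lambda\Delta/2$, which proves Eq.~\eqref{eq:separation}.

\emph{The estimator.}
Following the method of Ref.~\cite{juditsky2009}, now let $\rho_\pm$ maximize
\begin{align}
 \pm\lambda\tr(\rho O)+2\log A(\rho)
 \label{eq:program}
\end{align}
over all states. A maximizer exists because $A$ is continuous and positive. Moreover, $p_k(\rho_\pm)>0$ for every $k$. If one of these probabilities vanished, mixing in $\tilde\sigma$ with weight $\zeta$ would raise $A$ to at least $\sqrt{1-\zeta}\,A(\rho_\pm)+\sqrt\zeta\,\tilde p_k$. For small $\zeta$, this outweighs the change in the linear term.

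The objective~\eqref{eq:program} is therefore differentiable at $\rho_\pm$. Its derivative in the direction of any state $\rho$ is nonpositive, so
\begin{align}
 \frac1{A(\rho_\pm)}\sum_kp_k(\rho)\sqrt{\frac{\tilde p_k}{p_k(\rho_\pm)}}
 &\leq1\mp\lambda\tr[(\rho-\rho_\pm)O]\notag\\
 &\leq e^{\mp\lambda\tr[(\rho-\rho_\pm)O]}.
 \label{eq:firstorder}
\end{align}
Define
\begin{align}
 g_k^\pm&=\pm\lambda\tr(\rho_\pm O)+\log A(\rho_\pm)
 +\frac12\log\frac{p_k(\rho_\pm)}{\tilde p_k},\notag\\
 x_k&=\frac{g_k^+-g_k^-}{2\lambda},\qquad
 u_k=\frac{g_k^++g_k^-}{2}.
\end{align}
Equation~\eqref{eq:firstorder} states that $\sum_kp_k(\rho)e^{\pm\lambda\tr(\rho O)-g_k^\pm}\leq1$. Since $g_k^\pm=\pm\lambda x_k+u_k$, these are the two inequalities in Eq.~\eqref{eq:penalized}.

Finally, $\sum_k\tilde p_ke^{g_k^\pm}=e^{\pm\lambda\tr(\rho_\pm O)}A(\rho_\pm)^2$. Cauchy--Schwarz, the inequality $A\leq e^{-D}$, and Eq.~\eqref{eq:separation} give
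\begin{align}
 \sum_k\tilde p_ke^{u_k}\leq e^{\lambda\Delta/2}A(\rho_+)A(\rho_-)\leq e^h.
\end{align}
As $\sigma\leq\tilde\sigma/(1-\theta)$, Eq.~\eqref{eq:localcost} follows.\hfill$\square$

\subsection{Choosing the guess}

Consider round $t$, and put $\kappa_t=2^{-t}\log2$. For each $\sigma\in\mathcal S$, apply Lemma~\ref{lem:local} to the current observables with $\kappa=\kappa_t$. Denote the result by $\{E_k^\sigma\}$ and $(x_k^{\sigma,j},u_k^{\sigma,j})$, and let
\begin{align}
 V^{\sigma,j}=\sum_ke^{u_k^{\sigma,j}}E_k^\sigma.
\end{align}
The set $\{\rho\in\mathcal S:\max_j\tr(\rho V^{\sigma,j})<e^{h+\kappa_t}\}$ is open in $\mathcal S$ and contains $\sigma$. By compactness, finitely many of these sets cover $\mathcal S$. Let $\Sigma_t$ be the corresponding finite set of guesses.

From the earlier penalties, form the probability vector
\begin{align}
 \omega_{t,j}\propto\exp\sum_{i<t}U_i^{(j)}.
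\end{align}
For every $\rho\in\mathcal S$, some $\sigma\in\Sigma_t$ satisfies $\sum_j\omega_{t,j}\tr(\rho V^{\sigma,j})<e^{h+\kappa_t}$. We apply von Neumann's minimax theorem to $\mathcal S$ and the simplex of distributions on $\Sigma_t$, both compact and convex. It gives a distribution $\mu_t$ such that
\begin{align}
 \sum_{\sigma\in\Sigma_t}\mu_t(\sigma)\sum_j\omega_{t,j}\tr(\rho V^{\sigma,j})\leq e^{h+\kappa_t}
 \label{eq:forecast}
\end{align}
for all $\rho\in\mathcal S$.

The protocol measures the POVM $\{\mu_t(\sigma)E_k^\sigma\}_{\sigma,k}$, which belongs to $\mathcal M$. On outcome $(\sigma,k)$, it sets $X_t^{(j)}=x_k^{\sigma,j}$ and $U_t^{(j)}=u_k^{\sigma,j}$, and it reports Eq.~\eqref{eq:output}. Only finitely many records can precede round $t$, so these choices raise no measurability issue.

\subsection{Coverage and width}

For each $j$ and each sign, define
\begin{align}
 Z_N^{\pm,j}=\exp\sum_{t=1}^N\Bigl\{\pm\lambda\bigl[X_t^{(j)}-\tr(\rho_tO_t^{(j)})\bigr]-U_t^{(j)}\Bigr\}.
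\end{align}
Given $\mathcal F_{t-1}$, the state, the observables, and $\mu_t$ are fixed. Averaging Eq.~\eqref{eq:penalized} over $\mu_t$ and using Eq.~\eqref{eq:born} shows that $Z_N^{\pm,j}$ is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, all $2K$ processes stay below $2K/\delta$ with probability at least $1-\delta$. Taking logarithms proves part (a).

For part (b), let
\begin{align}
 W_N=\frac1K\sum_{j=1}^K\exp\sum_{t=1}^N\bigl(U_t^{(j)}-h-\kappa_t\bigr).
\end{align}
Then $W_t/W_{t-1}=e^{-h-\kappa_t}\sum_j\omega_{t,j}e^{U_t^{(j)}}$. By Eq.~\eqref{eq:forecast}, this ratio has conditional mean at most one whenever $\rho_t\in\mathcal S$. The event $\{\rho_1,\ldots,\rho_t\in\mathcal S\}$ belongs to $\mathcal F_{t-1}$. Thus $W$, stopped just before the first round with $\rho_t\notin\mathcal S$, is a nonnegative supermartingale starting at one. With probability at least $1-\delta$, it stays below $1/\delta$. Since $\sum_t\kappa_t=\log2$, on this event
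\begin{align}
 \sum_{t=1}^NU_t^{(j)}\leq Nh+\log\frac{2K}{\delta}
\end{align}
for all $j$ and all $N$ with $\rho_1,\ldots,\rho_N\in\mathcal S$. Substituting into Eq.~\eqref{eq:output} gives
\begin{align}
 r_N^{(j)}\leq\frac h\lambda+\frac{2\log(2K/\delta)}{\lambda N},
\end{align}
which is Eq.~\eqref{eq:width}. The two claims of Corollary~\ref{cor:stop} follow from parts (a) and (b), respectively.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Let $N_0=\Niid(\epsilon)$, which we may assume finite. An optimal i.i.d.\ protocol is a reference protocol, with $\mathcal S$ the set of all states. Theorem~\ref{thm:transfer} with $\delta=1/40$ gives Eq.~\eqref{eq:upperK}.

For Eq.~\eqref{eq:upperd}, let $\tau_1,\ldots,\tau_R$ be states at pairwise distance greater than $2\epsilon$ in $\lVert\cdot\rVert_{\mathcal O}$. An output of the i.i.d.\ protocol is $\epsilon$-accurate for at most one of them. Hence there are effects $Y_i$ on $N_0$ copies with $\sum_iY_i\leq\id$ and $\tr(Y_i\tau_i^{\otimes N_0})\geq0.95$. It follows that
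\begin{align}
 0.95R\leq\sum_i\tr Y_i\leq d^{N_0}.
\end{align}
We may therefore take the collection to be maximal, so that every state is within $2\epsilon$ of some $\tau_i$.

As in Yatracos's minimum-distance method~\cite{yatracos1985}, choose for each pair $(i,l)$ an observable $O_{il}\in\mathcal O$ that attains $\lVert\tau_i-\tau_l\rVert_{\mathcal O}$. Apply Eq.~\eqref{eq:upperK} with $\eta=1$ to these at most $R^2$ observables. The number of rounds is at most
\begin{align}
 \lceil150N_0\log(89\,d^{2N_0})\rceil\leq1300N_0^2\log d.
\end{align}
Let $\mathcal C$ be the set of states that agree with all the resulting estimates to within $2\epsilon$. With probability at least $0.95$, it contains $\bar\rho_N$.

Take $\rho,\rho'\in\mathcal C$, and let $\tau_i,\tau_l$ be within $2\epsilon$ of them. Then
\begin{align}
 \lVert\tau_i-\tau_l\rVert_{\mathcal O}
 \leq4\epsilon+|\tr[(\rho-\rho')O_{il}]|\leq8\epsilon,
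\end{align}
so $\lVert\rho-\rho'\rVert_{\mathcal O}\leq12\epsilon$. For each $O\in\mathcal O$, output the midpoint of $\{\tr(\rho O):\rho\in\mathcal C\}$. Its error is at most $6\epsilon$ whenever $\bar\rho_N\in\mathcal C$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Two sources with the same record}

Fix an $N$-round protocol and an integer $L$. Divide the rounds into at most $L$ stages of length $T=\lceil N/L\rceil$, the last of which may be shorter. Let $\ell(t)$ be the stage of round $t$. Draw labels $a_1,\ldots,a_L$ independently and uniformly from a finite alphabet, and write $a_{<\ell}=(a_1,\ldots,a_{\ell-1})$.

The first source prepares, throughout stage $\ell$, a state $\rho_t$ determined by $a_1,\ldots,a_\ell$. Its filtration is generated by the record and all the labels. On the same probability space, let $\mathcal G_{t-1}$ be generated by $k_1,\ldots,k_{t-1}$ and $a_{<\ell(t)}$, and put
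\begin{align}
 \rho_t'=\mathbb E[\rho_t\mid\mathcal G_{t-1}].
\end{align}
The effects $E_{t,k}$ are $\mathcal G_{t-1}$-measurable. By the tower property, Eq.~\eqref{eq:born} therefore also holds for $(\mathcal G_{t-1},\rho_t')$, which defines a second source. A device realizes it by drawing $a_\ell$ only at the end of stage $\ell$, from its conditional distribution.

The two sources share the record, and hence the estimates. If the protocol achieves precision $\epsilon$ with probability $0.95$ for both, then
\begin{align}
 \mathbb P\bigl(\lVert\bar\rho_N-\bar\rho_N'\rVert_{\mathcal O}>2\epsilon\bigr)\leq\frac1{10}.
 \label{eq:twosources}
\end{align}

Let $\pi_t$ be the distribution of $a_{\ell(t)}$ given $\mathcal G_{t-1}$. Conditional on the labels and outcomes of earlier stages, $a_{\ell(t)}$ is uniform. The protocol has then measured at most $T-1$ identical copies of the current state before round $t$. The estimates of $\pi_t$ below hold under this conditioning, and we average over it at the end.

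\subsection{Threshold observables}

Let $d=2^L$ and $O_j=\sum_{i\leq j}\proj i$ for $j=0,\ldots,d-1$. Measure $N$ identical copies in the computational basis. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart1990}, the empirical averages are all $\epsilon$-accurate except with probability $2e^{-2N\epsilon^2}$. This gives $\Niid(\epsilon)\leq\lceil2/\epsilon^2\rceil$.

For the lower bound, suppose $N\leq10^{-4}L/\epsilon^2$, and let $\gamma=10\epsilon\leq1/2$. Take binary labels, and set $y_\ell=\sum_{i<\ell}a_i2^{L-i}$ and $z_\ell=y_\ell+2^{L-\ell}$. In stage $\ell$, prepare
\begin{align}
 \Bigl[\tfrac12+(-1)^{a_\ell}\gamma\Bigr]\proj{y_\ell}
 +\Bigl[\tfrac12-(-1)^{a_\ell}\gamma\Bigr]\proj{z_\ell}.
\end{align}
The threshold $j=y_{L+1}$ always satisfies $j\geq y_\ell$, and $j\geq z_\ell$ exactly when $a_\ell=1$. Hence
\begin{align}
 \tr[(\rho_t-\rho_t')O_j]=2\gamma\,\pi_t(1)\,\mathbf1\{a_{\ell(t)}=0\}.
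\end{align}

Let $\mathbb Q_0,\mathbb Q_1$ be the laws of the earlier outcomes of the current stage under the two labels. The two states have squared fidelity $1-4\gamma^2$. The Fuchs--van de Graaf inequality~\cite{fuchs1999} gives
\begin{align}
 \TV(\mathbb Q_0,\mathbb Q_1)^2&\leq1-(1-4\gamma^2)^{T-1}\notag\\
 &\leq4\gamma^2(T-1)\leq\frac1{25}.
\end{align}
Summing over those outcomes, we obtain
\begin{align}
 \mathbb E\bigl[\pi_t(1)\mathbf1\{a_{\ell(t)}=0\}\bigr]
 &=\frac12\sum\frac{\mathbb Q_0\mathbb Q_1}{\mathbb Q_0+\mathbb Q_1}\notag\\
 &\geq\frac{1-\TV(\mathbb Q_0,\mathbb Q_1)}4\geq\frac15.
\end{align}
Thus $G=\tr[(\bar\rho_N-\bar\rho_N')O_j]/(2\gamma)$ lies in $[0,1]$ and has mean at least $1/5$. It exceeds $1/10$ with probability at least $1/9$. Since $2\gamma/10=2\epsilon$, this contradicts Eq.~\eqref{eq:twosources} and proves part (a).

\subsection{A tree of marked Pauli operators}

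Let $\mathcal A$ index the $m^2-1$ nonidentity Pauli operators $P_c$ on $\mathbb C^m$. Put $L=bw$ and $q=m^{2w}$. A \emph{node} at level $\ell\in\{1,\ldots,L\}$ is a string $v\in\mathcal A^{\ell-1}$, and its ancestors are its proper prefixes. A \emph{path} $a\in\mathcal A^L$ visits the nodes $a_{<\ell}$.

For each $r\leq w$, fix an injection of $\mathcal A^r$ into the field $\mathbb F_q$. Cut a node $v$ into $i$ complete blocks of $w$ letters and a remainder of fewer than $w$ letters. Encode the blocks as $\alpha_1,\ldots,\alpha_i\in\mathbb F_q$ and the remainder as $z_v\in\mathbb F_q$. Define
\begin{align}
 c_v(x)&=\alpha_1+\alpha_2x+\cdots+\alpha_ix^{i-1},\notag\\
 |\psi_v\rangle&=\frac1{\sqrt q}\sum_{x\in\mathbb F_q}|x,c_v(x),z_v\rangle.
\end{align}
Two distinct nodes at the same level differ in $z_v$ or in $c_v$, a polynomial of degree less than $m$. Their vectors therefore share at most a fraction $m/q\leq1/m$ of their basis states, and their overlap is at most $1/m$.

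On $\mathbb C^L\otimes\mathbb C^{q^3}\otimes\mathbb C^m$, let
\begin{align}
 F_v=\proj\ell\otimes\proj{\psi_v},\quad
 O_a=\sum_{\ell=1}^LF_{a_{<\ell}}\otimes P_{a_\ell},
\end{align}
where $\ell$ in $F_v$ is the level of $v$. Each $O_a$ has unit norm. There are $K\leq m^{2L}$ observables, and $d=bw\,m^{6w+1}\leq m^{9w}$.

\subsection{Lower bound for the tree}

Suppose $m\geq4$ and $N\leq mL/200$, so that $T-1<m/200$. In stage $\ell$, prepare $F_{a_{<\ell}}\otimes\tau_{a_\ell}$, where $\tau_c=(\id+P_c)/m$. Since $\tr(P_c\tau_{c'})$ is one for $c=c'$ and zero otherwise,
\begin{align}
 \tr[(\rho_t-\rho_t')O_a]=1-\pi_t(a_{\ell(t)}).
\end{align}

Given $a_{<\ell}$, the first two registers are in a fixed pure state. Each measurement therefore acts as a POVM $\{\tilde E_k\}$ on $\mathbb C^m$. Let $\mathbb Q_c$ and $\mathbb Q$ be the laws of the earlier outcomes of the stage when the last register is in $\tau_c$ and in $\id/m$, respectively.

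We use the standard Pauli second-moment calculation (see Ref.~\cite{cchl2021}). For $\tilde E\geq0$,
\begin{align}
 \sum_{c\in\mathcal A}\tr(\tilde EP_c)^2=m\tr(\tilde E^2)-(\tr\tilde E)^2\leq(m-1)(\tr\tilde E)^2.
\end{align}
Together with $(\sqrt p-\sqrt{p'})^2\leq(p-p')^2/p'$, this bounds the average over $c$ of the quantity $H_i$ in Lemma~\ref{lem:chain} by
\begin{align}
 \frac1{m^2-1}\sum_{c,k}\frac{\tr(\tilde E_kP_c)^2}{m\tr\tilde E_k}\leq\frac1{m+1}.
\end{align}
By the lemma and Jensen's inequality, the average of $\TV(\mathbb Q_c,\mathbb Q)$ is at most $\sqrt{2(T-1)/(m+1)}\leq1/10$. View $\pi_t$ as a function of the outcomes, set to the uniform distribution on outcomes of probability zero. Then
\begin{align}
 \mathbb E[\pi_t(a_{\ell(t)})]
 &\leq\frac1{|\mathcal A|}\sum_c\bigl(\mathbb E_{\mathbb Q}[\pi_t(c)]+\TV(\mathbb Q_c,\mathbb Q)\bigr)\notag\\
 &\leq\frac1{m^2-1}+\frac1{10}\leq\frac16.
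\end{align}
Markov's inequality now shows that $\tr[(\bar\rho_N-\bar\rho_N')O_a]>1/2$ with probability at least $2/3$. This contradicts Eq.~\eqref{eq:twosources} at precision $1/4$, so $\Nhd(1/4)>mbw/200$.

\subsection{Upper bound for identical copies}

Let $\xi=\epsilon/10$ and assume $m\geq2/\xi$. Implicit constants below depend only on $\epsilon$. For the unknown state $\rho$, call $\tr[\rho(F_v\otimes\id)]$ the \emph{weight} of $v$. We find a small subtree outside which every path has little weight. Each of the three steps uses fresh copies and fails with probability at most $1/60$.

\emph{Step 1: a first subtree.}
Measure the first two registers of $N_1$ copies in the computational basis, and let $p$ be the outcome distribution. For a path $a$, let $\Omega_a$ be the set of outcomes $(\ell,x,c_v(x),z_v)$ with $1\leq\ell\leq L$, $v=a_{<\ell}$, and $x\in\mathbb F_q$.

We claim that the sets $\Omega_a$ have at most $(M+1)^{2b}$ distinct intersections with any $M$ outcomes. An outcome belongs to $\Omega_a$ when two conditions hold. The first is an affine equation in the encoded blocks $(\alpha_1,\ldots,\alpha_b)$ of $a$. The second prescribes a prefix of one block. The set of satisfied equations is determined by their common solution space, which is cut out by at most $b$ of them. This leaves at most $(M+1)^b$ possibilities. Within each block, the satisfied prefix conditions are determined by the longest one, which gives another factor of at most $(M+1)^b$.

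We use the following form of the $\varepsilon$-net theorem~\cite{blumer1989}. Suppose that a finite family of sets has at most $\Gamma$ distinct intersections with any $2N_1$ points, and that $N_1\geq8/\xi$. Then, except with probability $2\Gamma\,2^{-\xi N_1/2}$, every member of probability greater than $\xi$ contains one of $N_1$ independent samples. For the sets $\Omega_a\setminus\Omega_{a'}$ we have $\Gamma\leq(2N_1+1)^{4b}$, so $N_1=\mathcal O(m\log m)$ suffices.

Keep one path for each distinct intersection with the sample, and let $\mathcal T_1$ be the set of nodes these paths visit. Then $\log|\mathcal T_1|=\mathcal O(m\log m+\log w)$. Every path $a$ has a retained representative $a'$ with $p(\Omega_a\setminus\Omega_{a'})\leq\xi$.

Let $\Pi_\ell$ project onto the level-$\ell$ outcomes in $\Omega_a\setminus\Omega_{a'}$. If $v=a_{<\ell}\notin\mathcal T_1$, then $v\neq a'_{<\ell}$. The component of $|\ell,\psi_v\rangle$ outside the range of $\Pi_\ell$ thus has squared norm at most $1/m$. Using $(\phi+\chi)(\phi+\chi)^\dagger\leq2\phi\phi^\dagger+2\chi\chi^\dagger$, we obtain
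\begin{align}
 F_v\leq2\Pi_\ell+\frac2m\proj\ell\otimes\id.
\end{align}
Summing over $\ell$ shows that the nodes of $a$ outside $\mathcal T_1$ have total weight at most $2\xi+2/m\leq3\xi$.

\emph{Step 2: pruning.}
Let $f(v)$ be the total weight of $v$ and its ancestors. Measure the level, and apply a global Clifford measurement to the second register. At each level, the relevant observable is zero or a rank-one projector, so $f(v)$ has an unbiased estimator with second moment at most $4$. With $\mathcal O(m\log m+\log w)$ copies, we obtain estimates $\hat f(v)$ within $\xi$ of $f(v)$ for all $v\in\mathcal T_1$.

Initialize $\mathcal T_2$ to contain only the root. For $v\in\mathcal T_1$, let $v^*$ be the longest prefix of $v$ in $\mathcal T_2$. While some $v$ satisfies $\hat f(v)-\hat f(v^*)>3\xi$, add $v$ and its ancestors to $\mathcal T_2$.

Each addition contributes new nodes of total weight greater than $\xi$, with at most one per level. After $J$ additions, the projectors $F_v$ of the added nodes sum to an operator of norm at most $1+J/m$. Hence $J\xi<1+J/m$, which gives $J<2/\xi$ and $|\mathcal T_2|\leq1+2L/\xi$. At termination, the nodes of any path in $\mathcal T_1\setminus\mathcal T_2$ have total weight at most $5\xi$.

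\emph{Step 3: estimation.}
For a path $a$, delete from $O_a$ all terms with $a_{<\ell}\notin\mathcal T_2$. Since $|\tr[\rho(F_v\otimes P_c)]|$ is at most the weight of $v$, the expectation value changes by at most $8\xi$. The truncated observable is determined by a node of $\mathcal T_2$ and one more letter, so there are at most $m^2|\mathcal T_2|$ of them.

Measure the level, and apply a global Clifford measurement to the other two registers. At each level, the observable has squared Hilbert--Schmidt norm at most $m$, so the second moment is at most $4m$. With $\mathcal O(m\log(mw))$ copies, all truncated observables are estimated to within $\xi$.

The total error is at most $9\xi<\epsilon$, and the three steps use $\mathcal O(m\log(mw))$ copies. This completes part (b).\hfill$\square$

\section{Shadow norms and reference protocols for the examples}
\label{app:examples}

Suppose $\sum_kx_kE_k=O$, and that the second moment of $x_k$ is at most $s^2$ in every state. For any Hermitian $A$ and full-rank state $\tau$, Cauchy--Schwarz gives
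\begin{align}
 \tr(AO)^2\leq s^2\sum_k\frac{\tr(AE_k)^2}{\tr(\tau E_k)}.
 \label{eq:cs}
\end{align}

\subsection{Product-state fidelities}

By symmetry, take $O=\proj0^{\otimes n}$. Choose $A=\operatorname{diag}(1,-\frac13)^{\otimes n}$ and $\tau=\operatorname{diag}(\frac34,\frac14)^{\otimes n}$. The sum in Eq.~\eqref{eq:cs} factorizes over the qubits. On each qubit, the $Z$ setting contributes $16/27$, and the $X$ and $Y$ settings contribute $4/27$ each. The total per qubit is $8/9$ and $\tr(AO)=1$, which proves Eq.~\eqref{eq:pauli}.

For the reference protocol, keep the outcomes of the qubits measured in the basis of the target and erase the others. The result is a sample from a distribution on $\{0,1\}^n$, with each bit erased independently with probability $2/3$. The fidelity is the probability of one fixed string. Theorem~1 of Ref.~\cite{psw2017} states that, at this erasure rate and for $\xi<1/e$, such a probability can be estimated with mean squared error at most $\xi^2$ from $\lceil\xi^{-4}\rceil$ samples, for every $n$. Taking $\xi=\epsilon/\sqrt3$ and applying Markov's inequality gives $N_0=\lceil9\epsilon^{-4}\rceil$.

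\subsection{Marked Pauli operators}

Let $m=2^n$, and label the $K=m^2-1$ nonidentity Pauli operators by strings $a\in\{0,1\}^{2n}$. Let $q$ be the power of two in $[8n/\epsilon,16n/\epsilon)$, and let $c_a$ be the polynomial over $\mathbb F_q$ with coefficient vector $a$. The fingerprints $|\psi_a\rangle=q^{-1/2}\sum_x|x,c_a(x)\rangle$ have pairwise overlaps at most $2n/q\leq\epsilon/4$. The total dimension is $d=q^2m$.

The operators $O_a/\sqrt m$ are orthonormal in the Hilbert--Schmidt inner product. Hence $\sum_a\tr(O_aE_k)^2\leq m(\tr E_k)^2$ for every effect. Apply Eq.~\eqref{eq:cs} with $A=O=O_a$ and $\tau=\id/d$, and sum over $a$. This gives $Km^2\leq s^2md^2$, so $s^2\geq m/(2q^4)$, which proves Eq.~\eqref{eq:markednorm}.

If every reconstruction coefficient is within $B$ of a prediction, then the prediction has modulus at most $B+1$, because $\lVert O_a\rVert_\infty=1$. Every coefficient then has modulus at most $2B+1$, as used in Sec.~\ref{sec:examples}.

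For the reference protocol, use Clifford shadows to estimate all the weights $\tr[\rho(\proj{\psi_a}\otimes\id)]$ to within $\epsilon/4$. With failure probability $1/6$, this takes $\mathcal O(n/\epsilon^2)$ copies. Call $a$ a candidate if its estimate is at least $3\epsilon/4$. On the success event, every other $a$ satisfies $|\tr(\rho O_a)|\leq\epsilon$, and we output zero for it.

Each candidate has weight at least $\epsilon/2$. Their number $J$ therefore satisfies $J\epsilon/2\leq1+J\epsilon/4$, that is, $J\leq4/\epsilon$. Measure $O_a$ directly on $\lceil6/\epsilon^2\rceil$ copies for each candidate, keeping at most $4/\epsilon$ of them. By Chebyshev's inequality, each sample mean is $\epsilon$-accurate except with probability $1/6$. Every estimate is thus $\epsilon$-accurate with probability at least $2/3$, and $N_0=\mathcal O(n\epsilon^{-2}+\epsilon^{-3})$.

\end{document}
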